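# GAUSSIAN DOMINATION OF SOFTMAX HEADS, WITH THE SHARP NOISE LEVEL $2/R_\Delta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a random context in $\mathbb R^d$, and sample a class $C$ from $\mathrm{softmax}(\langle\delta_c,H\rangle+b_c)_c$. Let $R_\Delta=\max_{c,c'}\|\delta_c-\delta_{c'}\|$, and let $Z$ be an independent standard Gaussian vector. We prove

$$I(H;C)\ \le\ I\Big(H;\ H+\tfrac{2}{R_\Delta}Z\Big)$$

for all context laws, all biases and any number of classes. There is no set of rows for which the noise level can be raised. The known floor $I\le\frac18R_\Delta^2D$, with $D$ the dispersion of the contexts, is the first-order consequence of this inequality, and we sharpen it to a log-determinant floor. The comparison extends to nonlinear logits with Lipschitz margins and to adaptively generated sequences of tokens. For sequences it is exact: for each context law, the Gaussian information is the supremum of what a given budget of weights can reveal. We also find where the comparison stops. It holds for Augustin information of Rényi order $\alpha$ if and only if $\alpha\le1$. It is not an instance of data processing, since no non-constant head can be simulated from a noisy context at any noise level. The proof is a maximum principle over temperature, biases and context weights.

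## 1. Introduction

**The objects.** Let $E=\mathbb R^d$. A *head* consists of rows $\delta_1,\dots,\delta_m\in E$ and biases $b_1,\dots,b_m\in\mathbb R$. Contexts $h_1,\dots,h_n\in E$ carry probabilities $p_1,\dots,p_n$. Draw an index $J$ from $p$, put $H=h_J$, and draw a class $C$ from $q_J$, where

$$q_i=\mathrm{softmax}\big(\langle\delta_c,h_i\rangle+b_c\big)_c,\qquad \bar q=\sum_ip_iq_i. \tag{1}$$

The *realized information*, the *dispersion* and the *diameter* are

$$I=I(H;C)=\sum_ip_i\,\mathrm{KL}(q_i\|\bar q),\qquad D=\operatorname{tr}\Sigma,\qquad R_\Delta=\max_{c,c'}\|\delta_c-\delta_{c'}\|, \tag{2}$$

where $\Sigma$ is the covariance matrix of $H$.

**The source, and what it does not ask.** Settling a conjecture of Abrahao [1], the source [15] proves $I\le\frac18R_\Delta^2D$. Its review of earlier work sets aside a similar-looking inequality used by Sakamoto and Sato [19], namely $I(H;H+\sigma Z)\le D/(2\sigma^2)$, because that inequality concerns a different channel.

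The two bounds coincide at $\sigma=2/R_\Delta$. This alone is unremarkable, but the agreement goes one order further. For two classes with $R_\Delta=1$ and contexts $\pm t$, the source finds numerically that $I/D=\frac18-\frac{t^2}{64}+O(t^4)$ [15, Remark 5.3]. The Gaussian channel with $\sigma=2$ has the same expansion, including the coefficient $1/64$. This suggests the question answered here.

> *Does a softmax head ever reveal more about its context than a Gaussian measurement of the context at noise level $2/R_\Delta$?*

In the terminology of Körner and Marton [16], we are asking whether the Gaussian channel is *more capable* than the head.

**Results.** It never does (Theorem 4.1). The resulting bound depends on the whole context law, where the source's floor depends on one moment of it.

| statement | upper bound on $I$ | leading term as the contexts shrink |
|---|---|---|
| [15, Theorem 4.1] | $\frac18R_\Delta^2D$ | $\frac18R_\Delta^2D$ |
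| [15] combined with [14] (Section 7) | $I(H;H+Z/R_\Delta)$ | $\frac12R_\Delta^2D$ |
| Corollary 6.1 | $\frac12\log\det(\mathrm{Id}+\frac14R_\Delta^2\Sigma)$ | $\frac18R_\Delta^2D$ |
| Theorem 4.1 | $I(H;H+2Z/R_\Delta)$ | $\frac18R_\Delta^2D$ |

The last line implies the other three. Theorem 4.2 extends it to sequences of tokens, and Theorem 4.4 to Rényi orders below one.

Section 5 contains the converses. Theorem 5.1 identifies all Gaussian channels, isotropic or not, that dominate a given set of rows. Theorem 5.2 shows that the bound for sequences is optimal for each individual context law. Proposition 5.3 shows that the comparison fails at every order above one. Theorem 5.4 shows that it fails by an unbounded factor, at every noise level, if information about the context is replaced by information about a label correlated with the context.

**The route.** The source's argument rests on a bound for the divergence between two softmaxes. Such pairwise bounds cannot give the sharp comparison (Remark 5.5). We instead suppose that the comparison fails, and choose the inverse temperature $s$, the biases and the context weights so that it fails by the most. Normalise $R_\Delta=2$. Let $W$ and $M$ be the mean squared errors of estimating $H$ from $C$ and from $sH+Z$, respectively.

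1. Optimality of the biases identifies $s\,\partial_sI$ with the squared distance from the logits to the functions of the form $g(J)+f(C)$.
2. That squared distance is at most $s^2W$ (Proposition 3.2). This is the only step that uses the diameter.
3. Optimality of the context weights, taken to second order, gives $W\le M$.
4. The derivative of the Gaussian information is $sM$.

So at a worst configuration the head gains information no faster than the Gaussian channel. Both start from zero.

## 2. Preliminaries

Logarithms are natural. Write $\operatorname{osc}v=\max_cv_c-\min_cv_c$ for the range of a vector. The letter $A$ denotes a positive semidefinite $d\times d$ matrix.

**Definition 2.1.** A channel $h_i\mapsto q_i$, with strictly positive probability vectors $q_i$ on a finite set, is *$A$-bounded* if

$$\operatorname{osc}\,\log\frac{q_i}{q_j}\ \le\ 2\,\|A^{1/2}(h_i-h_j)\|\qquad\text{for all }i,j. \tag{3}$$

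For a head, the left side is $\max_{c,c'}\langle\delta_c-\delta_{c'},h_i-h_j\rangle$. A head is therefore $A$-bounded whenever

$$(\delta_c-\delta_{c'})(\delta_c-\delta_{c'})^\top\preceq4A\qquad\text{for all }c,c', \tag{4}$$

and in particular for $A=\frac14R_\Delta^2\,\mathrm{Id}$. The same $A$ works for nonlinear logits $z_c(h)$ whose margins $z_c-z_{c'}$ are $R_\Delta$-Lipschitz.

The Gaussian information is

$$G_A(p)=I(H;A^{1/2}H+Z),\qquad G(s,p)=I(H;sH+Z).$$

We use three standard facts about it.

**(G1)** The I-MMSE formula [12, Theorem 2] states that $\partial_sG(s,p)=sM$, where $M=\mathbb E\|H-\mathbb E[H\mid sH+Z]\|^2$. Since $M$ is non-increasing in $s$, the function $G$ is concave in $s^2$.

**(G2)** For any matrix $B$ with $d$ columns, $I(H;BH+Z)=G_{B^\top B}(p)$. Indeed, $B^\top(BH+Z)$ is a sufficient statistic whose conditional law depends on $B$ only through $B^\top B$. In particular, two measurements with matrices $A'$, $A''$ and independent noises together carry $G_{A'+A''}(p)$.

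**(G3)** Gaussian laws maximise entropy at fixed covariance, so $G_A(p)\le\frac12\log\det(\mathrm{Id}+A^{1/2}\Sigma A^{1/2})\le\frac12\operatorname{tr}(A\Sigma)$.

We also record one example. With two classes and two equally likely contexts whose logit margins are $\pm2x$, the realized information is

$$x\tanh x-\log\cosh x\ =\ \tfrac12x^2-\tfrac14x^4+O(x^6). \tag{5}$$

## 3. The within-class estimate

A variable of range $2r$ and mean zero has second moment at most $r^2$. The first lemma shows that a different centring condition has the same effect.

**Lemma 3.1.** *Let $X$ take finitely many values, all in an interval of length $2r$. If $\mathbb E\sinh X=0$, then $\mathbb EX^2\le r^2$.*

*Proof.* We may assume $X$ is not identically zero. Then

$$\kappa:=\mathbb E[\sinh X;\,X>0]=\mathbb E[\sinh|X|;\,X<0]>0.$$

For $x,y>0$ with $x+y\le2r$ we have

$$x^2\sinh y+y^2\sinh x\ \le\ xy(\sinh x+\sinh y)\ \le\ r^2(\sinh x+\sinh y).$$

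The two sides of the first inequality differ by $(x-y)(y\sinh x-x\sinh y)$, which is non-negative because $\sinh t/t$ increases on $(0,\infty)$.

Let $X'$ be an independent copy of $X$. Substitute $x=X$, $y=-X'$ and integrate over the event $\{X>0>X'\}$. This gives $\kappa\,\mathbb EX^2\le r^2\kappa\,\mathbb P(X\ne0)$. □

The *within-class variance* of a channel is $W=\mathbb E\|H-\mathbb E[H\mid C]\|^2$.

**Proposition 3.2.** *If the channel is $s^2\mathrm{Id}$-bounded, there are functions $g$ and $f$ such that*

$$\mathbb E\big(\log q_J(C)-g(J)-f(C)\big)^2\ \le\ s^2W.$$

*Proof.* Put

$$g(i)=\tfrac12\log\sum_c\frac{q_i(c)^2}{\bar q_c},\qquad \ell_i(c)=\log q_i(c)-g(i).$$

Then $\sum_ce^{2\ell_i(c)}/\bar q_c=1$ for every $i$.

Let $J'$ be a conditionally independent copy of $J$ given $C$. Given $J=i$ and $J'=j$, the law of $C$ is proportional to $q_i(c)q_j(c)/\bar q_c$, and hence to $e^{\ell_i(c)+\ell_j(c)}/\bar q_c$. By the choice of $g$,

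$$\sum_c\frac{e^{\ell_i(c)+\ell_j(c)}}{\bar q_c}\,\sinh\big(\ell_i(c)-\ell_j(c)\big)=\frac12\sum_c\frac{e^{2\ell_i(c)}-e^{2\ell_j(c)}}{\bar q_c}=0.$$

By (3), the range of $\ell_i-\ell_j$ is at most $2s\|h_i-h_j\|$. Lemma 3.1 therefore gives

$$\mathbb E\big[(\ell_J(C)-\ell_{J'}(C))^2\,\big|\,J,J'\big]\le s^2\|h_J-h_{J'}\|^2.$$

Take $f(C)=\mathbb E[\ell_J(C)\mid C]$. A variance is half the mean squared difference of two independent copies, so

$$\mathbb E\big(\ell_J(C)-f(C)\big)^2=\tfrac12\,\mathbb E\big(\ell_J(C)-\ell_{J'}(C)\big)^2\le\tfrac{s^2}2\,\mathbb E\|h_J-h_{J'}\|^2=s^2W.\qquad\square$$

We also need the first variation of information in the logits and its second variation in the context weights.

**Lemma 3.3.**

(i) *Let $q_i=\mathrm{softmax}(z_i)$, and put $\varepsilon(i,c)=\log(q_i(c)/\bar q_c)-\mathrm{KL}(q_i\|\bar q)$. If $p$ is fixed and the logits move with velocity $\dot z$, then $\dot I=\mathbb E[\varepsilon(J,C)\,\dot z_J(C)]$.*

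(ii) *Let $O$ be the output of any fixed channel with input $J$. Let $\mathbb Eu(J)=0$ and $p^\theta_i=p_i(1+\theta u(i))$. Under the input law $p^\theta$,*

$$\frac{d^2}{d\theta^2}\Big|_{\theta=0}I(J;O)=-\operatorname{Var}\mathbb E[u(J)\mid O].$$

*Proof.* (i) Since $\sum_c\dot q_i(c)=0$, we have $\dot I=\sum_{i,c}p_i\,\dot q_i(c)\log(q_i(c)/\bar q_c)$. Now substitute $\dot q_i(c)=q_i(c)\big(\dot z_i(c)-\sum_{c'}q_i(c')\dot z_i(c')\big)$.

(ii) Discard the indices of weight zero. Let $Q_i$ be the conditional output laws, and let $\bar Q^\theta$ be their mixture under $p^\theta$. The compensation identity [20] gives

$$I(J;O)=\sum_ip_i^\theta\,\mathrm{KL}(Q_i\|\bar Q^0)-\mathrm{KL}(\bar Q^\theta\|\bar Q^0).$$

The first term is affine in $\theta$. In the second, $d\bar Q^\theta/d\bar Q^0=1+\theta v$, where $v=\mathbb E[u(J)\mid O]$ is bounded and has mean zero. That divergence therefore equals $\frac12\theta^2\,\mathbb Ev^2+O(\theta^3)$. □

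## 4. The comparison

**Theorem 4.1 (Gaussian domination).** *Every $A$-bounded channel satisfies $I(H;C)\le G_A(p)$ for all $p$. In particular, every head with $R_\Delta>0$ satisfies*

$$I\ \le\ I\Big(H;\ H+\tfrac2{R_\Delta}Z\Big).$$

*Proof.* Replacing each $h_i$ by $A^{1/2}h_i$, we may assume $A=\mathrm{Id}$. For $s\in[0,1]$ and a probability vector $w$ on the classes, define

$$q_i^{s,w}(c)=\frac{w_c\,q_i(c)^s}{\sum_{c'}w_{c'}\,q_i(c')^s}.$$

Let $I(s,w,p)$ be the information carried by this channel under the weights $p$. Fix $\eta>0$ and put

$$F(s,w,p)=I(s,w,p)-G(s,p)-\eta s,$$

where $w$ and $p$ range over their closed simplices.

This function is continuous on a compact set. For $I$ this is clear. For $G$, write it as the entropy of $p$ minus the expected entropy of the posterior of $J$, and use bounded convergence.

Suppose that the maximum of $F$ is positive, and let $(s,w,p)$ attain it. Then $s>0$, because $F$ vanishes at $s=0$. Delete the classes with $w_c=0$ and the contexts with $p_i=0$. What remains of $q^{s,w}$ is strictly positive and $s^2\mathrm{Id}$-bounded, and has logits $s\log q_i(c)+\log w_c$. All expectations below, and the quantities $\varepsilon$, $D$, $W$, $M$, refer to this maximiser.

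*Varying the biases.* The channel does not change when $w$ is rescaled, so each $\log w_c$ can be varied freely. Lemma 3.3(i) then gives $\mathbb E[\varepsilon\mid C]=0$. By definition, $\mathbb E[\varepsilon\mid J]=0$. Thus $\varepsilon$ is orthogonal to all *additive* functions $g(J)+f(C)$.

*Varying the temperature.* Both $s\log q_J(C)$ and $\log q_J^{s,w}(C)$ differ from $\varepsilon$ by additive functions. Lemma 3.3(i), orthogonality and Proposition 3.2 give

$$s\,\partial_sI=\mathbb E\big[\varepsilon\cdot s\log q_J(C)\big]=\mathbb E\,\varepsilon^2=\min_{g,f}\mathbb E\big(\log q_J^{s,w}(C)-g(J)-f(C)\big)^2\le s^2W. \tag{6}$$

*Varying the context weights.* Put $Y=sH+Z$. The second derivative of $F$ along any path $p^\theta$ is at most zero. By Lemma 3.3(ii),

$$\operatorname{Var}\mathbb E[u(J)\mid C]\ \ge\ \operatorname{Var}\mathbb E[u(J)\mid Y]$$

for every centred $u$. Apply this to each coordinate of $H-\mathbb EH$ and add. The result is $D-W\ge D-M$, that is,

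$$W\le M. \tag{7}$$

By (6), (7) and (G1),

$$\partial_sF\le sW-sM-\eta<0.$$

Since $s>0$, a small decrease of $s$ is allowed and increases $F$. This contradicts maximality.

Hence $F\le0$ everywhere. Take $s=1$ and $w$ uniform, and let $\eta\downarrow0$. □

Inequality (7) is claimed only at the hypothetical maximiser. The proof makes no comparison of $W$ and $M$ elsewhere.

We next allow several tokens. A *generation procedure with budget $A$* produces $C_1,\dots,C_T$, for some finite $T$, as follows. Given $H$ and the earlier tokens $c_{<t}$, the token $C_t$ is drawn through a channel that may depend on $c_{<t}$ and is $A_t(c_{<t})$-bounded. We require $\sum_tA_t(c_{<t})\preceq A$ along every history. For example, $T$ adaptively chosen heads of diameter at most $R_\Delta$ have budget $\frac14TR_\Delta^2\,\mathrm{Id}$.

**Theorem 4.2 (sequences).** *Every generation procedure with budget $A$ satisfies $I(H;C_1,\dots,C_T)\le G_A(p)$.*

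*Proof.* We use induction on $T$, for all $p$ and $A$ at once. The case $T=0$ is trivial.

Put $A'=A-A_1\succeq0$. Let $Y'=A'^{1/2}H+Z'$ and $Y''=A_1^{1/2}H+Z''$, with fresh independent noises. Conditionally on $C_1$, the remaining tokens form a procedure with budget $A'$. The induction hypothesis, applied to the posterior law of $H$, gives

$$I(H;C_2,\dots,C_T\mid C_1)\le I(H;Y'\mid C_1).$$

Theorem 4.1, applied to the posterior given $Y'$, gives $I(H;C_1\mid Y')\le I(H;Y''\mid Y')$. By the chain rule and (G2),

$$I(H;C_1,\dots,C_T)\le I(H;C_1,Y')\le I(H;Y'',Y')=G_A(p).\qquad\square$$

**Remark 4.3 (general context laws).** Both theorems hold for an arbitrary Borel law $p$ on $E$, provided the channels satisfy (3) for all pairs of points. To see this, apply them to the empirical law $\hat p_N$ of $N$ independent contexts. The output alphabet is finite, so the left side converges almost surely and boundedly to its value at $p$, by the law of large numbers. On the right, $\mathbb E\,G_A(\hat p_N)\le G_A(p)$, because mutual information is concave in the input law.

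For $\alpha>0$ with $\alpha\neq1$, write $\mathrm{KL}_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP)^\alpha(dQ)^{1-\alpha}$ for the Rényi divergence. The *Augustin information* [7] of a channel with output $O$ and conditional laws $Q_i$ is

$$I_\alpha(H;O)=\inf_Q\sum_ip_i\,\mathrm{KL}_\alpha(Q_i\|Q).$$

With $\mathrm{KL}_1=\mathrm{KL}$, the order $\alpha=1$ gives mutual information.

**Theorem 4.4 (orders below one).** *For $0<\alpha<1$, every $A$-bounded channel satisfies*

$$I_\alpha(H;C)\ \le\ G_{\alpha A}(p)\ \le\ I_\alpha(H;A^{1/2}H+Z).$$

*Proof.* Assume again that $A=\mathrm{Id}$, and that all $p_i>0$.

*First inequality.* Put $z(i,c)=\log(q_i(c)/\bar q_c)$. For a coupling $\pi$ of $p$ and $\bar q$, write $I(\pi)=\mathrm{KL}(\pi\|p\otimes\bar q)$, and define

$$\Phi(v)=\max_\pi\big\{v\,\mathbb E_\pi z-I(\pi)\big\}.$$

By strict concavity the maximiser $\pi_v$ is unique. Its entries are positive, because $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers then give $\pi_v(i,c)=e^{vz(i,c)+g(i)+f(c)}$ for some $g$ and $f$. For $v>0$ the channel $\pi_v(\cdot\mid i)$ is thus $v^2\mathrm{Id}$-bounded, and Theorem 4.1 gives $I(\pi_v)\le G(v,p)$.

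By the envelope theorem, $\Phi$ is continuously differentiable with $\Phi'(v)=\mathbb E_{\pi_v}z$. Hence $(\Phi(v)/v)'=I(\pi_v)/v^2$. At $v=1$ the objective is minus the divergence of $\pi$ from the joint law of $(J,C)$, so $\Phi(1)=0$. Consequently

$$-\Phi(\alpha)=\alpha\int_\alpha^1\frac{I(\pi_v)}{v^2}\,dv\ \le\ \alpha\int_\alpha^1\frac{G(v,p)}{v^2}\,dv.$$

For any probability vector $V$, Jensen's inequality gives

$$(1-\alpha)\,\mathrm{KL}_\alpha(q_i\|\bar q)\le\alpha\,\mathrm{KL}(V\|q_i)+(1-\alpha)\,\mathrm{KL}(V\|\bar q).$$

Take $V=\pi_\alpha(\cdot\mid i)$ and average over $i$. The right side becomes $I(\pi_\alpha)-\alpha\,\mathbb E_{\pi_\alpha}z=-\Phi(\alpha)$. Therefore

$$I_\alpha(H;C)\le\int_\alpha^1G(v,p)\,\frac{\alpha\,dv}{(1-\alpha)v^2}.$$

The integral is taken against a probability measure under which $v^2$ has mean $\alpha$. By the concavity in (G1), it is at most $G(\sqrt\alpha,p)$.

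*Second inequality.* Let $\gamma_h$ be the law of $h+Z$, and let $T\varphi(y)=\mathbb E\,\varphi(\sqrt\alpha\,y+\sqrt{1-\alpha}\,Z)$. Borell's reverse hypercontractivity [4], with exponents $1-\alpha$ and $0$, states that for $\varphi\ge0$,

$$\int\log T\varphi\;d\gamma_0\ \ge\ \frac1{1-\alpha}\log\int\varphi^{1-\alpha}\,d\gamma_0. \tag{8}$$

Given a law $Q$ on $E$, let $Q'$ be the law of $\sqrt\alpha\,X+\sqrt{1-\alpha}\,Z$, where $X\sim Q$ is independent of $Z$. Let $\varphi$ be the density, with respect to $\gamma_0$, of the absolutely continuous part of $Q$. Then $dQ'/d\gamma_0\ge T\varphi$, so (8) gives $\mathrm{KL}(\gamma_0\|Q')\le\mathrm{KL}_\alpha(\gamma_0\|Q)$.

Translating $Q$ by $h$ translates $Q'$ by $\sqrt\alpha\,h$. Hence, for every $h$,

$$\mathrm{KL}(\gamma_{\sqrt\alpha h}\|Q')\le\mathrm{KL}_\alpha(\gamma_h\|Q).$$

Average over the contexts. By the compensation identity, the left side averages to at least $G(\sqrt\alpha,p)$. Now take the infimum over $Q$. □

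## 5. Sharpness, and where the comparison stops

**Theorem 5.1 (the dominating Gaussian channels).** *Fix rows $\delta_1,\dots,\delta_m$ and a matrix $A$. The inequality $I\le G_A(p)$ holds for all biases and all context laws if and only if (4) holds. In particular, $H+\sigma Z$ dominates these rows if and only if $\sigma R_\Delta\le2$.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, fix $c\ne c'$ and $v\in E$, and take equally likely contexts $\pm tv$. Set $b_c=b_{c'}=0$ and send the other biases to $-\infty$. Then $I$ tends to (5) with $x=\frac t2\langle\delta_c-\delta_{c'},v\rangle$. By (G3), $G_A(p)\le\frac12t^2\langle v,Av\rangle$. Dividing by $t^2$ and letting $t\to0$ gives $\langle\delta_c-\delta_{c'},v\rangle^2\le4\langle v,Av\rangle$. □

That argument uses contexts that merge. For sequences, the bound is optimal at every fixed context law.

**Theorem 5.2 (the exact supremum).** *For every $p$ and $A$,*

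$$\sup I(H;C_1,\dots,C_T)=G_A(p),$$

*where the supremum is over generation procedures of any length with budget $A$. It is approached by non-adaptive sequences of binary heads with zero biases.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, write $A=\sum_{k=1}^da_ka_k^\top$. For each $k$, sample $N$ times from the binary head with rows $\pm a_k/\sqrt N$. By (4), each sample is $(a_ka_k^\top/N)$-bounded, so the total budget is $A$.

Encode the tokens as $\pm1$. Given $H=h$, those of block $k$ are independent with mean $\tanh(\langle a_k,h\rangle/\sqrt N)$. By the central limit theorem, the block sums divided by $\sqrt N$ converge in law, jointly with $H$, to $(\langle a_k,H\rangle+Z_k)_k$. This limit carries information $G_A(p)$, by (G2). Data processing and the weak lower semicontinuity of mutual information finish the proof. □

**Proposition 5.3 (orders above one).** *Take $d=1$, rows $(1,-1)$, zero biases, and equally likely contexts $\pm x$, so that $2/R_\Delta=1$. For every $\alpha>1$,*

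$$I_\alpha(H;C)-I_\alpha(H;H+Z)\ \ge\ \frac{\alpha(\alpha-1)(2\alpha+1)}{12}\,x^4+O(x^6)\qquad(x\to0).$$

*Thus Gaussian domination at noise level $2/R_\Delta$ holds for $I_\alpha$ exactly when $\alpha\le1$.*

*Proof.* Rényi divergence is convex in its second argument [10]. By symmetry, the uniform reference law is therefore optimal for the head, and

$$I_\alpha(H;C)=\frac1{\alpha-1}\log\frac{\cosh\alpha x}{\cosh^\alpha x}=\frac\alpha2x^2-\frac{\alpha(\alpha^2+\alpha+1)}{12}x^4+O(x^6).$$

For the Gaussian channel, use the reference law $dQ(y)=N^{-1}\cosh^{1/\alpha}(\alpha xy)\,d\gamma_0(y)$. Its normalising constant is

$$N=\mathbb E\cosh^{1/\alpha}(\alpha xZ)=1+\tfrac\alpha2x^2+\big(\tfrac38\alpha^2-\tfrac14\alpha^3\big)x^4+O(x^6).$$

By symmetry, $\int(d\gamma_{\pm x})^\alpha(dQ)^{1-\alpha}=N^\alpha e^{-\alpha x^2/2}$. Hence

$$I_\alpha(H;H+Z)\le\frac\alpha{\alpha-1}\Big(\log N-\frac{x^2}2\Big)=\frac\alpha2x^2-\frac{\alpha^3}4x^4+O(x^6).$$

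Subtracting the two expansions gives the claim. □

The simplest explanation of Theorem 4.1 would be that $C$ can be generated from a noisy context. A weaker one would be that the Gaussian channel is *less noisy* [16], meaning that it carries more information about every variable correlated with $H$. Both explanations are false, however small the noise.

**Theorem 5.4 (no data-processing explanation).** *Fix any head with $R_\Delta>0$, any $\sigma>0$ and any $K>0$. There is a finitely supported pair $(U,H)$, with $U$ binary and $U\to H\to(C,\,H+\sigma Z)$ a Markov chain, such that*

$$I(U;C)>K\,I(U;H+\sigma Z).$$

*In particular, no randomized map turns $h+\sigma Z$ into a sample from the head for every $h\in E$.*

*Proof.* Choose a unit vector $e$ for which the numbers $\lambda_c=\langle\delta_c,e\rangle$ are not all equal. We use only contexts $ye$ with $y\in\mathbb R$, so only the noise along $e$ matters. The probability of class 1 is

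$$\phi(y)=\frac{e^{\lambda_1y+b_1}}{S(y)},\qquad S(y)=\sum_ce^{\lambda_cy+b_c}.$$

The function $S$ is entire of exponential type, and $\log S$ is strictly convex on $\mathbb R$. By Hadamard's factorisation theorem, $S$ has a complex zero. So $\phi$ has a pole, and its Taylor series at $0$ has a finite radius of convergence.

Suppose that $I(U;C)\le K\,I(U;H+\sigma Z)$ for all pairs as in the statement. Let $\nu$ be a finitely supported signed measure on $\mathbb R$ of total mass zero. Let $p$ be a finitely supported law that charges every atom of $\nu$ and has $p(\{0\})\ge\frac12$. Take $U$ uniform on $\{\pm1\}$ and, for small $\theta$, give $y$ the conditional law $p+\theta U\nu$.

Expand both informations to second order in $\theta$, as in Lemma 3.3(ii). Writing $\rho$ for the density of $N(0,\sigma^2)$ and keeping only class 1 on the left, we obtain

$$\Big(\int\phi\,d\nu\Big)^2\le\frac{(\int\phi\,d\nu)^2}{\int\phi\,dp}\le K\int\frac{(\nu*\rho)^2}{p*\rho}\le2K\int\frac{(\nu*\rho)^2}{\rho}=2K\iint e^{yy'/\sigma^2}d\nu(y)\,d\nu(y').$$

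For $k\ge1$, let $\nu$ have mass $\tau^{-k}(-1)^{k-j}\binom kj$ at $j\tau$, for $0\le j\le k$. Letting $\tau\to0$ gives

$$\phi^{(k)}(0)^2\le2K\,k!\,\sigma^{-2k}.$$

The Taylor series of $\phi$ then has infinite radius of convergence, a contradiction.

The last assertion follows because such a map would give the supposed inequality with $K=1$. □

**Remark 5.5 (pairwise divergences do not suffice).** By [15, Proposition 3.5], an $\mathrm{Id}$-bounded channel satisfies $\mathrm{KL}(q_i\|q_j)\le\frac12\|h_i-h_j\|^2$, which is the Gaussian value. This property cannot replace (3). Take the two class laws of (5), and attach them to the contexts $\pm y$, where $y^2=x\tanh x$. Both divergences equal $2x\tanh x=\frac12(2y)^2$. But (G3) bounds the Gaussian information by

$$\tfrac12\log(1+y^2)=\tfrac12x^2-\tfrac5{12}x^4+O(x^6),$$

which is smaller than (5) for small $x\neq0$.

## 6. Consequences for the source's statements

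**The floor is logarithmic in each direction.** Let $\Pi$ be the orthogonal projection onto the span of the differences $\delta_c-\delta_{c'}$, and put $D_\Pi=\operatorname{tr}(\Pi\Sigma\Pi)\le D$.

**Corollary 6.1.** *Every head satisfies*

$$I\le\tfrac12\log\det\big(\mathrm{Id}+\tfrac14R_\Delta^2\,\Pi\Sigma\Pi\big).$$

*If $\Pi\Sigma\Pi$ has rank at most $k$, where $k\ge1$, then*

$$R_\Delta^2D_\Pi\ \ge\ 4k\big(e^{2I/k}-1\big)\ \ge\ 8I.$$

*The same statements hold with $\Pi$ replaced by the identity.*

*Proof.* Condition (4) holds with $A=\frac14R_\Delta^2\Pi$, and also with $A=\frac14R_\Delta^2\mathrm{Id}$. Apply Theorem 4.1 and (G3). For the second display, apply concavity of the logarithm to the $k$ largest eigenvalues. □

The outer inequality $R_\Delta^2D_\Pi\ge8I$ contains both the floor of [15] and its component-level form. So the Gaussian estimate that the source sets aside does yield its floor, once Theorem 4.1 is available.

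The corollary also explains the deficit $t^2/64$. On the source's two-point family, formula (5) with $x=t/2$ and the bound $\frac12\log(1+t^2/4)$ both equal $\frac18t^2-\frac1{64}t^4+O(t^6)$. At its witness $t=\log(5/4)$, the information is $0.00618560$, the new bound is $0.00618571$, and the linear bound is $0.00622413$.

**Variance inside the classes is forced.** Neural collapse concerns the within-class variance $W$, whereas the source bounds the total dispersion. The comparison gives a floor for $W$ that depends only on the context law and the diameter.

**Corollary 6.2.** *For every head and every $s>R_\Delta/2$,*

$$W\ \ge\ \frac2{s^2}\Big(G(s,p)-G(R_\Delta/2,p)\Big).$$

*The right side is positive whenever $D>0$.*

*Proof.* By the chain rule, $G(s,p)\le I(H;C)+I(H;sH+Z\mid C)$. Theorem 4.1 bounds the first term by $G(R_\Delta/2,p)$. Applying (G3) within each class bounds the second by $\frac12s^2W$. Positivity follows from (G1), since $M>0$ when $H$ is not constant. □

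**Repeated use of the margin form.** In logistic regression with parameter $H$ and design matrix $X$, the label with covariate $x_t$ comes from the head with rows $(x_t,0)$. The total budget is $\frac14X^\top X$. Theorem 4.2, Remark 4.3 and (G2) therefore give, for every prior and every sample size,

$$I(H;\text{labels})\ \le\ I(H;\,XH+2Z). \tag{9}$$

If the prior has covariance $\Sigma$, the right side is at most $\frac12\log\det(\mathrm{Id}+\frac14X\Sigma X^\top)$. For bounded covariates in a fixed dimension, this grows logarithmically with the sample size. Summing the margin bound of [15, Corollary 4.3] over the labels gives only a bound of linear order.

## 7. Relation to prior work

A comparison with a worse constant follows from known results. Kolchinsky and Tracey [14] bound mutual information above and below by expressions of the form $-\sum_ip_i\log\sum_jp_je^{-d_{ij}}$. In the upper bound $d_{ij}$ is the Kullback–Leibler divergence, and in the lower bound it is the Bhattacharyya distance. The former is at most $\frac18R_\Delta^2\|h_i-h_j\|^2$ for a head [15], and the latter equals this quantity for $H+Z/R_\Delta$. Hence $I\le I(H;H+Z/R_\Delta)$. This uses four times the optimal signal-to-noise ratio, so it recovers neither the constant $1/8$ nor the equality in Theorem 5.2.

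The closest result in spirit is that of Lee and Courtade [17]. They show that the Gaussian linear model is the most favourable generalized linear model with a given curvature bound, in minimax risk and up to a universal constant. Their tool is an information inequality for log-concave priors [3]. For the logistic model, (9) compares the same two experiments in mutual information, with constant one and for all priors. The variational argument of Kakade and Ng [13] also gives logarithmic bounds. Run with the best Gaussian reference mixture, it charges an eigenvalue $\lambda$ of $\frac14R_\Delta^2\Sigma$ the amount $\lambda/2$ if $\lambda\le1$, and $\frac12(1+\log\lambda)$ otherwise. Corollary 6.1 charges $\frac12\log(1+\lambda)$, which is smaller for every $\lambda>0$.

Condition (3) is a metric form of the bounded-range condition of Durfee and Rogers [9] in differential privacy. Cesar and Rogers [5] derive from that condition the pairwise Rényi bounds with constant $1/8$. Chen, Pandey and Awan [6] obtain a sharp comparison with Gaussian hypothesis testing. These results concern two inputs at a time. Aishwarya and Li [2] prove a comparison valid for all input laws, $I(H;f(H)+Z)\le I(H;H+Z)$ for contractions $f$, in which both channels are Gaussian.

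Several ingredients are borrowed. The second variation in Lemma 3.3(ii) is familiar from van Dijk's criterion for the less noisy order [8] and from the perturbation method of Gohari and Anantharam [11]. The penalty $\eta s$ is the usual device in parabolic maximum principles. The chain-rule exchange in Theorem 4.2 is standard for more capable channels. The limit in Theorem 5.2 is an instance of the principle that many weak observations behave like a Gaussian one; see, for example, [18]. We know of no earlier statement of Proposition 3.2, of Theorem 4.1, or of the threshold at Rényi order one.

## 8. Verification

The proofs have not been machine-checked. Beyond textbook facts, they use the I-MMSE formula (G1), reverse hypercontractivity (8), and convexity of Rényi divergence in its second argument. Of these, Theorem 4.1 needs only the first. The three decimals in Section 6 are illustrations, and no proof depends on them.

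## 9. The frontier

**Question 9.1.** For a given context law, how much can a *single* head of diameter $R_\Delta$ reveal?

Theorem 5.2 gives the exact answer when a matrix budget may be divided among many tokens. For a single head, Theorem 4.1 has the optimal noise level but need not be tight at the given law.

**Question 9.2.** Does Theorem 4.4 hold for generation procedures?

The proof of Theorem 4.2 uses the chain rule, which Augustin information lacks.

**Question 9.3.** Does Theorem 4.1 hold for the Holevo information of Gibbs states proportional to $\exp(B_0+\sum_kh_kB_k)$?

Here the $B_k$ are Hermitian matrices, and the diameter should be the largest spectral range of $\sum_kv_kB_k$ over unit vectors $v$. Heads are the commuting case.
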